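# NONLINEAR SYMMETRY DISCOVERY WITHOUT A LIBRARY

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Existing guarantees for continuous symmetry discovery either confine the generators to a finite library or presuppose a spectral gap and a global optimum in an infinite-dimensional space. We solve the unrestricted problem for targets with two or more inputs, such as interaction energies, similarity kernels, and functions of point clouds, under an overlap condition on the inputs. The search space consists of all square-integrable vector fields. We characterize the spectral gap by a pointwise condition. Whenever it holds, an algorithm recovers the number of generators and their span in time polynomial in the dimension, the condition number, and the inverse accuracy. The surrogate need only be accurate in mean square, and any fixed library would need exponential size. For analytic functions of two inputs in $\mathbb R^d$, we show that $\binom{d+2}{2}$ random points determine all generators exactly, and that this number is sharp. From $n$ noisy values of an $s$-smooth function of $m$ inputs, the minimax recovery error is of order $n^{-(s-1)/(2s+d)}$, with an exponent independent of $m$. The framework also covers Lie point symmetries of second-order ordinary differential systems.

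## 1 INTRODUCTION

A known symmetry can be built into a model, which then has less to learn (Cohen & Welling, 2016). Scientific data, however, are often recorded in coordinates that hide the symmetry. After a nonlinear change of variables, even a rotation is generated by a vector field with no simple formula. *Nonlinear symmetry discovery* seeks such fields from data.

Current methods follow two routes. Some search a finite library of matrices or basis functions (Moskalev et al., 2022; Shaw et al., 2024; Hu et al., 2025) and cannot see symmetries outside it. Others train neural generators (Ko et al., 2024; Yang et al., 2024), with no guarantee that training finds every symmetry.

Anonymous (2026) recently formulated the problem on the whole Hilbert space of vector fields. There, symmetries form the kernel of a *symmetry-measuring operator* $\mathcal A$. Suppose that this kernel has a known finite dimension $k$, that it is isolated by a spectral gap $\lambda$, and that a surrogate operator is within $\delta$ in operator norm. The global minimizer of a regularized loss then has subspace error $O(\sqrt k\,\delta/\lambda)$. That work verifies its hypotheses on spaces of matrices and warns that the gap may shrink as the space grows. It leaves optimization and finite-sample guarantees open.

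We therefore ask: *can all nonlinear generators of a target be recovered stably and efficiently, with nothing assumed about their form?*

For invariance of a function of one input, the kernel is zero or infinite-dimensional, so the hypotheses above never hold nontrivially. We show that a second input changes the answer. A generator must then move each point consistently with all the others. Its values at a few random *anchors* determine it everywhere, through a formula that involves only the target. Our contributions are:

- **A criterion for the gap.** On the full space of vector fields, the gap is equivalent to a pointwise eigenvalue condition (Theorem 3.1).
- **Recovery in polynomial time.** Our main result finds $k$ and the generator subspace from a surrogate that is accurate in mean square. It assumes no smoothness or parametric form for the generators (Theorem 3.2).
- **Exact recovery from finitely many points.** For analytic targets, one finite matrix determines every measurable generator. The number of points is optimal for two inputs (Theorem 3.3).
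- **The minimax rate.** Generators of a function of $m$ inputs can be learned at the rate of a one-input problem, polynomially faster than the operator itself (Theorem 3.4).

## 2 A Taxonomy of Recovery Guarantees

**Candidate space.** Table 1 sorts earlier results by the transformations they can find. The closest computational result is that of Biaggi et al. (2026). They compute linear symmetries of parametrized varieties in randomized polynomial time and note an extension to polynomial fields of fixed degree. Adaptive methods enlarge a library during the search (Li et al., 2026; Gurcan et al., 2026). As Gurcan et al. point out, a plateau in the number of generators does not prove that none are missing. We know of no earlier polynomial-time or minimax guarantee for recovering a generator subspace among unrestricted vector fields.

Table 1: Candidate spaces and recovery guarantees.

| Work | Candidates | Guarantee |
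|---|---|---|
| Kayal (2012); Otto et al. (2025) | A given finite-dimensional algebra | Exact null space |
| Biaggi et al. (2026) | Polynomial fields of fixed degree | Polynomial time, exact input |
| Soleymani et al. (2026) | Bounded-index subgroups of a finite group | Polynomial time, noisy data |
| Li et al. (2026); Gurcan et al. (2026) | A growing library | Relative to the library |
| Ko et al. (2024) | Neural vector fields | Empirical |
| Anonymous (2026) | All $L^2$ fields | Stability of a global optimum |
| This paper | All $L^2$ fields, several inputs | Polynomial time; minimax rate |

**Tools from other fields.** Our proofs adapt several established ideas. Splitting a Gram operator into a multiplication operator and a compact one is familiar from additive models (Breiman & Friedman, 1985) and spectral clustering (von Luxburg et al., 2008). Theorem 3.1 is a matrix-valued use of that device. The anchor formula combines trilateration with Nyström interpolation (Atkinson, 1997).

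The matrix in Theorem 3.3 is a rigidity matrix (Asimow & Roth, 1978). Cruickshank et al. (2023) study such matrices for polynomial measurements, relative to their affine symmetries. Related stabilization arguments appear in Kalai (1990) and Boutin (2002). The bound $d(d+1)/2$ on smooth symmetries of a two-point function is classical; see Mikhailichenko (1983). Our statistical result is an analogue of dimension reduction in additive regression (Stone, 1985; Linton & Nielsen, 1995), although our target has no additive structure.

## 3 Recovery over All Vector Fields

### 3.1 Operators with Several Inputs

Let $q$ be an atomless Borel probability measure on $\mathcal X\subset\mathbb R^d$, and let $\mathcal H=L^2(q;\mathbb R^D)$. Ordinary vector fields have $D=d$. A data point is a tuple $X=(X_1,\dots,X_m)$ with law $\mu$ on $\mathcal X^m$. Write $X^{i\to x}$ for $X$ with its $i$-th entry replaced by $x$. Let $\mu_i$ be the law of $X^{i\to x}$ when $x\sim q$ is independent of $X$. We assume *overlap*: for some $b\ge1$,

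$$b^{-1}\mu_i\le\mu\le b\,\mu_i\qquad(i=1,\dots,m).\tag{1}$$

Thus each input has conditional density in $[1/b,b]$, relative to $q$, given the others. Independent inputs with law $q$ have $b=1$. For a Gibbs measure, $b$ depends only on the energy change caused by moving one particle.

We study operators $\mathcal A:\mathcal H\to L^2(\mu;\mathbb R^p)$ of the form

$$(\mathcal Av)(X)=\sum_{i=1}^m a_i(X)\,v(X_i).\tag{2}$$

The $a_i$ are measurable $p\times D$ matrices, and $a=(a_1,\dots,a_m)$ satisfies $\|a\|_{\mathrm F}\le L$ everywhere.

**Functional Symmetry.** Invariance $f(gx_1,\dots,gx_m)=f(x_1,\dots,x_m)$ gives $a_i=\partial f/\partial x_i$. We denote this operator by $\mathcal A_f$. Different actions on different inputs are covered by stacking their generators into one field. An unknown linear output action is covered by appending a matrix-valued field $B$, subtracting $B(X_1)f(X)$, and adding the residual $B(X_1)-B(X_2)$.

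**Distributional Symmetry.** If $\mu$ has score $(s_1,\dots,s_m)$, its symmetry residual is $\sum_i[s_i\cdot v(X_i)+\nabla\cdot v(X_i)]$. This is (2) applied to the pair $(v,\nabla\cdot v)$. Appendix B.1 gives the consequences.

**Differential Equations.** Two nearby endpoints determine a solution of a second-order ordinary differential system. Its initial slope is therefore a function of two inputs. Appendix B.2 shows that the resulting operator always has a gap, and that its kernel consists exactly of the Lie point symmetries.

Define the *sensitivity matrix*

$$M(x)=\sum_{i=1}^m\mathbb E\big[(a_i^Ta_i)(X^{i\to x})\big].\tag{3}$$

Call $v$ *idle* if $M(x)v(x)=0$ almost everywhere. Equivalently, every term of (2) vanishes separately, so $v$ moves points only in directions that the target ignores. Idle fields form a subspace $\mathcal H_0\subset\ker\mathcal A$ that is described pointwise by $M$. The object to recover is

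$$\mathcal V=\ker\mathcal A\cap\mathcal H_0^\perp,\qquad k=\dim\mathcal V.$$

Let $P$ be its orthogonal projector. When $M$ is invertible almost everywhere, $\mathcal V$ is the whole kernel.

### 3.2 Characterizing the Spectral Gap

We say that $\mathcal A$ has *gap* $\lambda>0$ if $\|\mathcal Av\|\ge\lambda\|v\|$ for all $v\perp\ker\mathcal A$. Since $\|\mathcal A\|\le\sqrt{mb}\,L$, we take as condition number

$$\kappa=\sqrt{mb}\,L/\lambda.$$

**Theorem 3.1.** *The operator (2) has a gap if and only if the nonzero eigenvalues of $M(x)$ are essentially bounded away from zero. If it has gap $\lambda$, those eigenvalues are at least $\lambda^2/b$, and $k\le\kappa^4$.*

*It has both a gap and a finite-dimensional kernel if and only if $M(x)\succeq\nu I$ almost everywhere for some $\nu>0$. In that case, every measurable solution of $\mathcal Av=0$ is essentially bounded and satisfies*

$$v(x)=-M(x)^{-1}\sum_i\sum_{j\ne i}\mathbb E\big[(a_i^Ta_j)(X^{i\to x})\,v(X_j)\big].\tag{4}$$

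Appendix A.1 contains the proof. The second part says exactly when the structural hypotheses of Anonymous (2026) hold for (2). By (4), generators are then as smooth as the coefficients, provided the derivatives of the coefficients are bounded. For $m=1$, every element of the kernel is idle and $\mathcal V=0$.

### 3.3 Recovery in Polynomial Time

The algorithm samples from $q$ and $\mu$ and queries surrogate coefficients $\hat a$, such as the gradient of a trained network. It is given $L$, $b$, $\lambda$, an error bound $\delta$, and a sample size $N$. We may assume $\|\hat a\|_{\mathrm F}\le L$, since projection onto this ball cannot increase the error. With a universal constant $C_0$, set

$$\eta=\frac{\sqrt b\,\delta}{L}+N^{-1/4},\qquad\gamma=C_0\kappa^4\eta,\qquad\varphi(t)=\frac1{\max\{t,\lambda^2/b\}}.$$

**Step 1: Interpolation.** Draw anchor tuples $Y^1,\dots,Y^N\sim\mu$, and write $Y^{\ell i}(x)=(Y^\ell)^{i\to x}$. Let $c=(c_{\ell j})$ assign a vector in $\mathbb R^D$ to each point $Y^\ell_j$, with norm $|c|^2=N^{-1}\sum_{\ell,j}|c_{\ell j}|^2$. Define

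$$\widehat M_N(x)=\frac1N\sum_{\ell,i}(\hat a_i^T\hat a_i)(Y^{\ell i}(x)),\qquad\widehat Z(x)c=\frac1N\sum_{\ell,i}\sum_{j\ne i}(\hat a_i^T\hat a_j)(Y^{\ell i}(x))\,c_{\ell j},$$

$$(\widehat\Psi c)(x)=-\varphi(\widehat M_N(x))\,\widehat Z(x)c.\tag{5}$$

**Step 2: Testing.** Draw fresh independent samples $x^1,\dots,x^N\sim q$ and $X^1,\dots,X^N\sim\mu$. Let $\widehat{\mathcal A}$ be (2) with $\hat a$ in place of $a$, and form

$$\widehat G(c)=\frac1N\sum_t|(\widehat\Psi c)(x^t)|^2,\qquad\widehat{\mathcal L}(c)=\frac1{N\lambda^2}\sum_t|(\widehat{\mathcal A}\widehat\Psi c)(X^t)|^2+\gamma^2|c|^2.$$

**Step 3: Selection.** Diagonalize $\widehat G$ relative to the positive definite form $\widehat{\mathcal L}$. Let $E$ be spanned by the eigenvectors with eigenvalue at least $25$. Return $\widehat{\mathcal V}=\widehat\Psi E$, with orthogonal projector $\widehat P$.

**Theorem 3.2 (Main result).** *There are universal constants $C_0,C$ with the following property. Assume:*

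- *(Spectral gap) $\mathcal A$ has gap $\lambda$, decreased if necessary so that $\lambda\le L$.*
- *(Mean-square error) $\mathbb E_\mu\|\hat a-a\|_{\mathrm F}^2\le\delta^2$.*

*If $C\kappa^8\eta\le1$, then with probability at least $0.99$, $\dim\widehat{\mathcal V}=k$ and*

$$\|\widehat P-P\|_{\mathrm{HS}}\le C\sqrt k\,\kappa^8\left(\frac{\sqrt b\,\delta}{L}+N^{-1/4}\right).\tag{6}$$

*The algorithm makes $O(m^2N^2)$ queries and performs polynomially many products and eigendecompositions of matrices of size polynomial in $m,N,D,p$. Evaluating the recovered generators at a new point takes $mN$ queries.*

The proof is in Appendix A.2. The number of queries depends on the dimension only through $\kappa$, which is $O(\sqrt d)$ in the examples of Section 4. The surrogate may be entirely wrong on a small set, so its operator-norm error may exceed the gap. The power of $\kappa$ has not been optimized.

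For smooth targets, accurate predictions suffice. Let $\mu$ be uniform on $[0,1]^{md}$, let the scalar function $f$ have a $\Lambda$-Lipschitz gradient, and suppose $\|\hat f-f\|_{L^2}\le\epsilon\le\Lambda/4$. Take one-sided differences of $\hat f$ toward the center of the cube, with step $t=\sqrt{\epsilon/\Lambda}$. Each partial derivative has $L^2$ error at most $\Lambda t/2+(1+\sqrt2)\epsilon/t$. Hence (6) holds with $\delta=3\sqrt{md\Lambda\epsilon}$, even if $\hat f$ is discontinuous.

### 3.4 Exact Recovery from Finitely Many Points

With exact analytic coefficients, no gap is needed. For points $y_1,\dots,y_N$, let $E(y_1,\dots,y_N)$ be the space of $c\in(\mathbb R^D)^N$ such that

$$\sum_{i=1}^m a_i(y_{\ell_1},\dots,y_{\ell_m})\,c_{\ell_i}=0\quad\text{for all distinct }\ell_1,\dots,\ell_m.\tag{7}$$

**Theorem 3.3.** *Let $m\ge2$, let $\mathcal X$ be open and connected, and let $q$ have a positive density. Suppose that $a$ is real analytic and $\mathcal H_0=0$. Let $\mathfrak g$ be the space of all measurable solutions of $\mathcal Av=0$, modulo null sets. Then $\dim\mathfrak g\le(m-1)D+\binom D2$, and its elements are ratios of analytic functions. If*

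$$N\ge\binom D2+m(D+2)-3,\tag{8}$$

*then evaluation is an isomorphism $\mathfrak g\to E(y_1,\dots,y_N)$ for almost every choice of points.*

Appendix A.3 proves this and gives the inverse explicitly. For $\mathcal A=\mathcal A_f$, the space $\mathfrak g$ is a Lie algebra, since the bracket of two fields annihilating $f$ also annihilates $f$. For two inputs in $\mathbb R^d$, condition (8) reads $N\ge\binom{d+2}2$. Proposition 4.1(c) shows that one point fewer can fail.

### 3.5 Recovery from Noisy Samples

Let $\mathcal X=[0,1]^d$, with $q$ and $\mu$ uniform. We observe $n$ independent pairs $(X^t,W_t)$, where $W_t=f(X^t)+\varepsilon_t$ and $\varepsilon_t\sim\mathcal N(0,1)$ is independent of $X^t$. Let $\mathcal F$ consist of the scalar functions with Hölder norm $\|f\|_{C^s}\le R$ for which $\mathcal A_f$ has finite-dimensional kernel and gap $\lambda$.

**Theorem 3.4.** *Fix $m\ge2$, $d\ge1$, $s>1$, $0<\lambda\le1/3$, and a sufficiently large $R$. As $n\to\infty$,*

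$$\inf_{\widehat P}\sup_{f\in\mathcal F}\big(\mathbb E\|\widehat P-P\|_{\mathrm{HS}}^2\big)^{1/2}\asymp n^{-\frac{s-1}{2s+d}}.\tag{9}$$

*The constants depend on $m,d,s,\lambda,R$. The estimator does not need $k$.*

See Appendix A.4 for the proof. An operator-norm perturbation bound does not yield this rate. Indeed, Appendix A.1 shows that $\|\mathcal A\|^2\ge\operatorname{ess\,sup}\|M\|$ here, and hence

$$\|\mathcal A_{\hat f}-\mathcal A_f\|^2\ge d^{-1}\|\nabla\hat f-\nabla f\|_{L^2}^2.$$

Over a Hölder ball, gradients cannot be estimated faster than $n^{-(s-1)/(2s+md)}$ (Stone, 1982). Our estimator averages over the other inputs before measuring a residual. When $md>2s+d$, it attains (9) using a surrogate whose mean-square prediction error diverges.

## 4 Examples: Sharpness in Synthetic Environments

We examine warped distances $f_\Phi(x,y)=\frac12|\Phi(x)-\Phi(y)|^2$, with independent uniform inputs in the unit cube, and one setting without overlap.

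**Proposition 4.1.**

*(a) (Good conditioning.) Let $\Phi(x)=x+\theta(x)e_j$, where $\theta$ is $C^1$ and $\|\theta\|_\infty+\|\nabla\theta\|_\infty$ is below a universal constant. Then $\mathcal A_{f_\Phi}$ has gap $1/3$ and $\kappa=O(\sqrt d)$. Its kernel is*

$$\{(\partial\Phi)^{-1}(B\Phi+w):B^T=-B,\ w\in\mathbb R^d\}.\tag{10}$$

*(b) (Exponential libraries.) There is a universal $c>0$ such that, for $d\ge3$, any linear space of fields that approximates the generator $(\partial\Phi)^{-1}e_1$ of every analytic example in (a) to within $c/\sqrt d$ has dimension at least $3\cdot2^{d-4}-1$.*

*(c) (Spurious solutions.) Let $\Phi(x)=(x,\sum_j jx_j^2)\in\mathbb R^{d+1}$. Then $\mathfrak g=0$, but (7) has a nonzero solution at almost every set of $\binom{d+2}2-1$ points.*

*(d) (Failure without overlap.) Let $T$ be a $q$-preserving diffeomorphism with bounded derivative whose periodic points have measure zero. The equivariance operator $v\mapsto(\partial T)v-v\circ T$ on $L^2(q;\mathbb R^d)$ cannot have both a gap and a nonzero finite-dimensional kernel.*

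These statements are proved in Appendix A.5. Parts (a) and (b) give a family on which Theorem 3.2 runs in polynomial time while every fixed library is exponentially large. Part (d) shows that a second input does not help when it is the image of the first under such a deterministic map.

## 5 Conclusion

For targets with several overlapping inputs, the generators need not be parametrized in advance. The spectral gap reduces to a pointwise condition, and under that condition the generator subspace can be recovered in polynomial time. The statistical exponent depends only on the dimension of one input.

The results do not cover data concentrated on thin subsets of the product space, or equations with several independent variables. Theorem 3.4 uses a known design, and its constants may grow quickly with $m$. The optimal dependence on $\kappa$ in Theorem 3.2 remains open.

# A PROOFS

## A.1 The Gap Criterion (Theorem 3.1)

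Let $\rho_i=d\mu/d\mu_i\in[1/b,b]$. Taking marginals in (1) shows that $X_i$ has density at most $b$ relative to $q$. Likewise, for $i\ne j$, the pair $(X_i,X_j)$ has density $\rho_{ij}\le b^2$ relative to $q\otimes q$. Cauchy–Schwarz gives $\|\mathcal A\|\le\sqrt{mb}\,L$.

Expanding $\|\mathcal Av\|^2$ yields $\mathcal A^*\mathcal A=M_\mu+K$. Here $M_\mu$ is a multiplication operator and $K$ is an integral operator, given by

$$M_\mu(x)=\sum_i\mathbb E\big[(\rho_ia_i^Ta_i)(X^{i\to x})\big],\qquad K(x,y)=\sum_{i\ne j}\rho_{ij}(x,y)\,\mathbb E[a_i^Ta_j\mid X_i=x,X_j=y].$$

We have $b^{-1}M\preceq M_\mu\preceq bM$. The two matrices therefore have the same kernel, and their ordered eigenvalues agree up to a factor $b$. By Cauchy–Schwarz and Jensen's inequality,

$$\|K\|_{\mathrm{HS}}^2\le m^2b^2\sum_{i\ne j}\mathbb E\big[\|a_i\|_{\mathrm F}^2\|a_j\|_{\mathrm F}^2\big]\le m^2b^2L^4.\tag{11}$$

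Every spectral projector of $M_\mu$ acts pointwise. Since $q$ is atomless, its rank is zero or infinite. Thus the whole spectrum of $M_\mu$ is essential. Compact self-adjoint perturbations preserve the essential spectrum (Weyl's theorem), so

$$\sigma_{\mathrm{ess}}(\mathcal A^*\mathcal A)=\sigma(M_\mu).$$

If $\mathcal A$ has gap $\lambda$, this set avoids $(0,\lambda^2)$. Almost everywhere, the nonzero eigenvalues of $M_\mu$ are then at least $\lambda^2$, and those of $M$ are at least $\lambda^2/b$. For $v\in\mathcal V$ we obtain $\|Kv\|=\|M_\mu v\|\ge\lambda^2\|v\|$. Hence $k\lambda^4\le\|K\|_{\mathrm{HS}}^2$, and (11) gives $k\le\kappa^4$.

Conversely, suppose the nonzero eigenvalues are bounded below. Both $\mathcal A^*\mathcal A$ and $M_\mu$ vanish on $\mathcal H_0$ and preserve $\mathcal H_0^\perp$. On $\mathcal H_0^\perp$, the operator $M_\mu$ is invertible. So zero is either outside the spectrum of the restriction of $\mathcal A^*\mathcal A$ or an isolated eigenvalue of it. This is a gap. Since $\mathcal H_0$ is zero or infinite-dimensional, the second equivalence follows.

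Finally, let $M\succeq\nu I$, and let $v$ be a measurable solution. By (1), for almost every $x$ and every $i$,

$$a_i(X^{i\to x})v(x)+\sum_{j\ne i}a_j(X^{i\to x})v(X_j)=0\quad\text{almost surely}.\tag{12}$$

Choose $t$ so that the event $G=\{\max_j|v(X_j)|\le t\}$ has $\Pr(G^c)\le\nu/(2mL^2)$. Multiply (12) by $\mathbf 1_Ga_i^T$, take expectations, and sum over $i$. The matrix multiplying $v(x)$ is at least $\nu I/2$, and the other terms are uniformly bounded. Thus $v$ is essentially bounded. Repeating the calculation without $\mathbf 1_G$ gives (4). □

## A.2 The Algorithm (Theorem 3.2)

Rescale so that $L=1$, and put $\nu=\lambda^2/b$. Then $m/\nu=\kappa^2$ and $mb\le\kappa^2$. Let $M_N,Z,\Psi$ be the objects of Step 1 built from $a$ instead of $\hat a$. Adjoints and Hilbert–Schmidt norms refer to the norm $|c|$.

We use the following standard inequality. If $g$ is $\ell$-Lipschitz and $A,B$ are symmetric matrices, then

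$$\|g(A)-g(B)\|_{\mathrm F}\le\ell\|A-B\|_{\mathrm F}.\tag{13}$$

Indeed, with orthonormal eigenpairs $(\alpha_i,u_i)$ and $(\beta_j,w_j)$, the squared left side is $\sum_{i,j}(g(\alpha_i)-g(\beta_j))^2\langle u_i,w_j\rangle^2$.

**Exact interpolation.** Almost surely, for almost every $x$, the rows of $a_i(Y^{\ell i}(x))$ lie in the range of $M(x)$. So do the ranges of $M_N(x)$ and $Z(x)$. Therefore

$$\Psi c\perp\mathcal H_0\quad\text{for every }c.\tag{14}$$

Fix representatives of an orthonormal basis of $\mathcal V$, and define the linear map $S$ on $\mathcal V$ by $(Sv)_{\ell j}=v(Y^\ell_j)$. Equation (12) gives $M_N(x)v(x)=-Z(x)Sv$. Consequently

$$\Psi Sv=\chi(M_N)v,\qquad\chi(t)=t\varphi(t)=\min\{t/\nu,1\}.$$

Theorem 3.1 gives $\chi(M)v=v$. The matrix $M_N(x)$ averages $N$ independent matrices with mean $M(x)$ and Frobenius norm at most $m$. Applying (13) and summing over the basis, we obtain

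$$\mathbb E\|\Psi S-I_{\mathcal V}\|_{\mathrm{HS}}^2\le\frac{km^2}{\nu^2N}\le\frac{\kappa^8}N,\qquad\mathbb E\|S\|_{\mathrm{HS}}^2\le kmb\le\kappa^6.\tag{15}$$

**Surrogate error.** Put $e(x)^2=N^{-1}\sum_{\ell,i}\|(\hat a-a)(Y^{\ell i}(x))\|_{\mathrm F}^2$. By (1), $\mathbb E\int e^2\,dq\le mb\delta^2$.

Write $Z(x)c=N^{-1}\sum_\ell Z_\ell(x)c_\ell$, where $c_\ell\in\mathbb R^{mD}$. Then $\|Z(x)\|_{\mathrm{HS}}^2=N^{-1}\sum_\ell\|Z_\ell(x)\|_{\mathrm F}^2$. Each $Z_\ell$ is a sum of $m$ products of two matrices of Frobenius norm at most one. The same is true with hats, and for the summands of $M_N$. It follows that

$$\|Z(x)\|_{\mathrm{HS}},\ \|\widehat Z(x)\|_{\mathrm{HS}}\le m,\qquad\|\widehat Z(x)-Z(x)\|_{\mathrm{HS}},\ \|\widehat M_N(x)-M_N(x)\|_{\mathrm F}\le2\sqrt m\,e(x).$$

The function $\varphi$ is bounded by $\nu^{-1}$ and is $\nu^{-2}$-Lipschitz. Writing $\Psi(x)$ for the map $c\mapsto(\Psi c)(x)$, we get

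$$\|\widehat\Psi(x)\|_{\mathrm{HS}}\le\kappa^2,\qquad\|\widehat\Psi(x)-\Psi(x)\|_{\mathrm{HS}}\le4\kappa^4e(x)/\sqrt m.\tag{16}$$

Hence

$$\mathbb E\|\widehat\Psi-\Psi\|_{\mathrm{HS}}^2\le16\kappa^8b\delta^2,\qquad\lambda^{-1}\|(\widehat{\mathcal A}-\mathcal A)\widehat\Psi c\|\le\lambda^{-1}\delta\sqrt m\,\kappa^2|c|\le\kappa^3\delta|c|.\tag{17}$$

**Sampling error.** Condition on the anchors, and let $\widehat R(c)=\widehat{\mathcal L}(c)-\gamma^2|c|^2$. By (16), the forms $\widehat G$ and $\widehat R$ are averages of $N$ independent forms with Hilbert–Schmidt norms at most $\kappa^4$ and $\kappa^6$, respectively. Their mean-square deviations from their expectations are at most $\kappa^8/N$ and $\kappa^{12}/N$.

Apply Markov's inequality to these two estimates and to the three expectations in (15) and (17). Use also $|\sqrt\alpha-\sqrt\beta|\le\sqrt{|\alpha-\beta|}$. For a sufficiently large universal $C_0\ge1$, the following hold with probability at least $0.99$, simultaneously for all $c$:

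$$\|\widehat\Psi-\Psi\|\le\gamma,\qquad\|\Psi S-I_{\mathcal V}\|\le\gamma,\qquad\|S\|\le C_0\kappa^3,\tag{18}$$

$$\big|\widehat G(c)^{1/2}-\|\widehat\Psi c\|\big|\le\gamma|c|,\qquad\big|\widehat R(c)^{1/2}-\lambda^{-1}\|\mathcal A\widehat\Psi c\|\big|\le\gamma|c|.\tag{19}$$

We work on this event.

**No spurious generators.** Let $u=\widehat\Psi c$. By (14) and (18), its component in $\mathcal H_0$ has norm at most $\gamma|c|$. By the gap and (19), its component orthogonal to $\ker\mathcal A$ has norm at most $\widehat R(c)^{1/2}+\gamma|c|$. Thus

$$\operatorname{dist}(u,\mathcal V)\le3\widehat{\mathcal L}(c)^{1/2},\qquad\|u\|\ge\widehat G(c)^{1/2}-\widehat{\mathcal L}(c)^{1/2}.\tag{20}$$

For nonzero $c\in E$, this gives $\|u\|\ge4\widehat{\mathcal L}(c)^{1/2}>\operatorname{dist}(u,\mathcal V)$. So $P\widehat\Psi$ is injective on $E$, and $\dim\widehat{\mathcal V}=\dim E\le k$.

**No missing generators.** Let $\zeta=4C_0\kappa^4\gamma=4C_0^2\kappa^8\eta$. For large $C$, the hypothesis gives $\zeta\le1/10$. Take a unit vector $v\in\mathcal V$ and set $c=Sv$. By (18),

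$$\|\widehat\Psi c-v\|\le2C_0\kappa^3\gamma.$$

Since $\mathcal Av=0$ and $\|\mathcal A\|\le\kappa\lambda$, equation (19) gives $\widehat{\mathcal L}(c)^{1/2}\le\zeta$ and $\widehat G(c)^{1/2}\ge1-\zeta$. In particular, $S$ is injective. By the min–max principle, at least $k$ generalized eigenvalues are at least $(1-\zeta)^2/\zeta^2>25$.

Therefore $\dim E=k$, and all eigenvalues on $E$ satisfy this lower bound. Now (20) gives, for every $u\in\widehat{\mathcal V}$,

$$\operatorname{dist}(u,\mathcal V)\le\frac{3\zeta}{1-2\zeta}\|u\|\le4\zeta\|u\|.$$

For projectors of equal finite rank, $\|\widehat P-P\|_{\mathrm{HS}}^2=2\|(I-P)\widehat P\|_{\mathrm{HS}}^2$. The right side is at most $32k\zeta^2$, which proves (6).

**Cost.** Formula (5) uses $mN$ queries at one point. Step 2 evaluates it at $(m+1)N$ points and makes $N$ further queries. Step 3 is an eigenproblem of size $mND$. □

## A.3 Exact Recovery (Theorem 3.3)

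Iterating (1) shows that $\mu$ is equivalent to Lebesgue measure on $\mathcal X^m$. An analytic matrix on a connected open set has constant rank almost everywhere. All dimensions below are these generic values.

**Lemma A.1.** *Let $F_j(z;y_1,\dots,y_j)$ be measurable families of subspaces of a fixed finite-dimensional space, symmetric in the $y$'s. Suppose that adding a point always enlarges the subspace, or always shrinks it, with equality allowed. If $F_j$ and $F_{j+1}$ have the same constant dimension almost everywhere, then almost everywhere both equal a subspace depending only on $z$.*

*Proof.* Inclusion and equality of dimensions give, almost everywhere,

$$F_j(z;y_1,\dots,y_j)=F_{j+1}(z;y_1,\dots,y_{j+1})=F_j(z;y_2,\dots,y_{j+1}).$$

After $j$ repetitions, the first space equals $F_j(z;y_{j+1},\dots,y_{2j})$. Fubini's theorem finishes the proof. □

**Anchors determine one further value.** Let $R_j(x;y_1,\dots,y_j)\subset\mathbb R^D$ be spanned by the rows of all $a_i$, evaluated with $x$ in slot $i$ and distinct $y$'s in the other slots. Its dimension $r_j$ is zero for $j\le m-2$.

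Suppose $r_j=r_{j+1}$ for some $j\ge m-2$. By Lemma A.1, $R_{j+1}$ depends only on $x$. It then contains the range of $M(x)$, which is $\mathbb R^D$ almost everywhere. Thus $r_j$ increases strictly from $j=m-2$ until it reaches $D$. In particular, $r_t=D$ for $t=m+D-2$.

Let $e_j=\dim E(y_1,\dots,y_j)$. The restriction map from $j+1$ points to $j$ points has kernel isomorphic to $R_j^\perp$. Hence

$$e_t\le\sum_{j=0}^{t-1}(D-r_j)\le(m-1)D+\binom D2=:k_*.$$

Moreover, restriction from more than $t$ points to the first $t$ is almost everywhere injective.

Take $z=(z_1,\dots,z_t)$ and values $c$ at these points. The equations (7) involving $x$ and $m-1$ points of $z$ have the form $U(x)v(x)+V(x)c=0$. The matrices $U,V$ are analytic, and $U$ has rank $D$ almost everywhere. The only possible solution is

$$v_c(x)=-(U^TU)^{-1}U^TVc.\tag{21}$$

Fix any finite-dimensional subspace of $\mathfrak g$ and representatives of a basis. By Fubini's theorem, for almost every $z$, each element $v$ of that subspace equals $v_{v(z)}$ almost everywhere. Evaluation therefore embeds the subspace in $E$ at almost every set of $t$ or more points. It follows that

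$$k_*\ge e_t\ge e_{t+1}\ge\cdots\ge\dim\mathfrak g,$$

and that all elements of $\mathfrak g$ have the form (21).

**A plateau certifies completeness.** Suppose $e_{t+j}=e_{t+j+1}$ with $j\ge m-1$. Let $F_j(z;y)$ be the restriction of $E(z,y_1,\dots,y_j)$ to $z$. It has dimension $e_{t+j}$. Lemma A.1 gives $F_{j+1}(z;y)=F(z)$ almost everywhere.

Fix a generic $z$ and let $c\in F(z)$. For almost every $y_1,\dots,y_{j+1}$, the vector $c$ extends to a solution of (7). Its value at $y_\ell$ must be $v_c(y_\ell)$. Since $j+1\ge m$, the equation at $(y_1,\dots,y_m)$ shows that $v_c\in\mathfrak g$.

If $v_c=0$ almost everywhere, the equations involving $z_\ell$ and $m-1$ of the $y$'s give $M(z_\ell)c_\ell=0$. Hence $c=0$. Thus $c\mapsto v_c$ is injective, and $e_{t+j}=\dim\mathfrak g$.

The sequence $e_N$ therefore decreases strictly from $N=t+m-1$ until it equals $\dim\mathfrak g$. This happens by $N=t+m-1+k_*$, which is the right side of (8). From then on, evaluation is an injective map between spaces of equal dimension, with inverse (21). □

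## A.4 The Minimax Rate (Theorem 3.4)

Constants here depend on $m,d,s,\lambda,R$. Splitting the sample changes only these constants, so we assume two independent samples of size $n$.

**The estimator.** Partition $[0,1]^{md}$ into cubes of side $h$, where $1/h$ is an integer. Let $H_h(z,z')$ be the kernel of the $L^2$ projection $\Pi_h$ onto piecewise polynomials of degree at most $\lceil s\rceil$. Gradients are taken within each cube. Scaling and Taylor's theorem give

$$|\nabla_zH_h(z,z')|\le Ch^{-md-1}\mathbf 1\{z,z'\text{ share a cube}\},\qquad\|\nabla\Pi_hf-\nabla f\|_\infty\le Ch^{s-1}.\tag{22}$$

The estimator $n^{-1}\sum_tW_tH_h(\cdot,X^t)$ has mean $\Pi_hf$.

Compute it from the first sample with a fixed small mesh $h_0$, obtaining $\tilde f$. It has a bounded number of coefficients, each with variance $O(1/n)$. By (22) and Chebyshev's inequality, we can make $\|\nabla\tilde f-\nabla f\|_\infty$ smaller than any prescribed constant, with probability $1-O(1/n)$. Condition on such an outcome. The operator $T=\mathcal A_{\tilde f}^*\mathcal A_f$ is then within $\lambda^2/4$ of $\mathcal A_f^*\mathcal A_f$, so

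$$T|_{\mathcal V}=0,\qquad\|Tv\|\ge\tfrac34\lambda^2\|v\|\quad(v\perp\mathcal V).\tag{23}$$

Compute $\hat f$ from the second sample on a refinement with mesh $h\asymp n^{-1/(2s+d)}$. Put $\widehat T=\mathcal A_{\tilde f}^*\mathcal A_{\hat f}$. Let $\widehat P$ be the spectral projector of $\widehat T^*\widehat T$ for $[0,\lambda^4/4]$. If its rank exceeds $\kappa^4$, replace it by zero. The loss is then always bounded.

**Variance.** Write $\widehat T=n^{-1}\sum_tW_t\sum_{i,j}Z_{ij}(X^t)$, where

$$\langle u,Z_{ij}(z')v\rangle=\int\big(\nabla_i\tilde f(z)\cdot u(z_i)\big)\big(\nabla_jH_h(z,z')\cdot v(z_j)\big)\,dz.$$

Let $Q_1\times\cdots\times Q_m$ be the cube containing $z'$, and put $\|v\|_Q^2=h^{-d}\int_Q|v|^2$. By (22) and Cauchy–Schwarz,

$$|\langle u,Z_{ij}(z')v\rangle|\le Ch^{-1}\|u\|_{Q_i}\|v\|_{Q_j}.$$

We have $\|u\|_Q\le h^{-d/2}\|u\|$, and $\mathbb E\|v\|_{Q_j}^2=\|v\|^2$ for uniform $z'$. Consequently

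$$\|Z_{ij}\|\le Ch^{-1-d},\qquad\|\mathbb EZ_{ij}^*Z_{ij}\|,\ \|\mathbb EZ_{ij}Z_{ij}^*\|\le Ch^{-2-d}.\tag{24}$$

Also, $\|\mathbb E\widehat T-T\|\le Ch^{s-1}$ by (22). Every unit $v\in\mathcal V$ therefore satisfies

$$\mathbb E\|\widehat Tv\|^2\le C\big(h^{2s-2}+n^{-1}h^{-2-d}\big)\le Ch^{2s-2}.\tag{25}$$

**Selecting the rank.** We use the matrix Bernstein inequality (Tropp, 2015, Theorem 6.1.1). Let $A_t$ be independent centered $J\times J$ matrices with $\|A_t\|\le B$ and $\|\mathbb EA_t^*A_t\|,\|\mathbb EA_tA_t^*\|\le\sigma^2$. Then

$$\Pr\Big(\Big\|\frac1n\sum_tA_t\Big\|\ge u\Big)\le2J\exp\Big(-\frac{nu^2}{2\sigma^2+2Bu/3}\Big).$$

With probability $1-O(1/n)$, all $|\varepsilon_t|\le C\sqrt{\log n}$. Conditioning on this event keeps the noises independent and centered, with variance at most one. By (24), we may take $\sigma^2=Ch^{-2-d}$ and $B=Ch^{-1-d}\sqrt{\log n}$. For fixed $u>0$, the magnitude of the exponent grows at least as a positive power of $n$.

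For $i\ne j$, the operator $Z_{ij}$ has a piecewise polynomial integral kernel of bounded degree. It is thus a matrix on a fixed space of dimension $O(h^{-d})$, and the inequality applies directly.

The operator $Z_{ii}(z')$ multiplies by a piecewise polynomial matrix of bounded degree. This matrix has norm at most $Ch^{-1-d}$ and is supported in $Q_i$. At any fixed point, its second moment is therefore at most $Ch^{-2-d}$. The supremum of a piecewise polynomial is controlled by its values at a bounded number of interpolation nodes in each cube. We apply the inequality at these $O(h^{-d})$ nodes.

Together with the bias bound, this gives $\|\widehat T-T\|\le\lambda^2/8$ with probability $1-O(1/n)$. On this event, (23) and the min–max principle give $\operatorname{rank}\widehat P=k$. The spectral theorem gives $\|(I-\widehat P)v\|\le2\lambda^{-2}\|\widehat Tv\|$. For an orthonormal basis $v_1,\dots,v_k$ of $\mathcal V$, it follows that

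$$\|\widehat P-P\|_{\mathrm{HS}}^2\le8\lambda^{-4}\sum_r\|\widehat Tv_r\|^2.$$

Taking expectations and using (25) bounds the squared risk by $C(h^{2s-2}+1/n)$. This is the upper bound.

**Lower bound.** Let $h\asymp n^{-1/(2s+d)}$, and fix a nonzero $\psi\in C_c^\infty((0,1)^d)$. Let $x^\ell$ be the corners of the $J\asymp h^{-d}$ grid cubes contained in $\{x_1\le1/2\}$. For $\omega\in\{0,1\}^J$ and a small constant $\epsilon$, define

$$\theta_\omega(x)=\epsilon h^s\sum_\ell\omega_\ell\psi\big((x-x^\ell)/h\big),\qquad\Phi_\omega(x)=x+\theta_\omega(x)e_1.$$

Let $f_\omega$ be $f_{\Phi_\omega}$ applied to the first two inputs. These functions have uniformly bounded $C^s$ norms. By Proposition 4.1(a), they belong to $\mathcal F$ for large $n$. Their kernels $\mathcal V_\omega$ contain $v_\omega=e_1/(1+\partial_1\theta_\omega)$.

Let $u\in\mathcal V_{\omega'}$ have parameters $(B,w)$ in (10). Both maps are the identity on $\{x_1>1/2\}$, so

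$$\|v_\omega-u\|\ge c(\|B\|+|w-e_1|)\ge c'\|v_{\omega'}-u\|.$$

The triangle inequality gives $\operatorname{dist}(v_\omega,\mathcal V_{\omega'})\ge c\|v_\omega-v_{\omega'}\|$.

The Varshamov–Gilbert bound provides a set $\Omega$ of at least $2^{J/8}$ strings at pairwise Hamming distance at least $J/8$ (Tsybakov, 2009, Lemma 2.9). For distinct strings in $\Omega$, the preceding estimate gives

$$\|P_\omega-P_{\omega'}\|_{\mathrm{HS}}\ge c\epsilon h^{s-1}.$$

The Kullback–Leibler divergence between their sample laws is $\frac n2\|f_\omega-f_{\omega'}\|^2\le C\epsilon^2J$. For small $\epsilon$, this is at most $\frac14\log|\Omega|$. By Fano's inequality, any rule for identifying $\omega$ has average error probability at least $3/4-\log2/\log|\Omega|$, which exceeds $1/2$ for large $n$. Rounding $\widehat P$ to the nearest $P_\omega$ proves the lower bound. □

## A.5 The Examples (Proposition 4.1)

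**(a)** First let $\Phi$ be the identity, and center the cube. Then $\mathcal Av=(x-y)\cdot(v(x)-v(y))$ vanishes on the rigid fields $Bx+w$, where $B^T=-B$. If $v$ is orthogonal to them, then $\mathbb Ev=0$ and $\Sigma=\mathbb E[v(x)x^T]$ is symmetric.

The function $x\cdot v(y)+y\cdot v(x)$ has zero conditional mean given either variable. It is therefore orthogonal to the other two terms of $\mathcal Av$. Since the covariance of $x$ is $I/12$,

$$\|\mathcal Av\|^2\ge\|x\cdot v(y)+y\cdot v(x)\|^2=\tfrac16\|v\|^2+2\operatorname{tr}\Sigma^2\ge\tfrac16\|v\|^2.$$

For $\Phi=x+\theta e_j$, the gradient in $x$ changes by

$$(\theta(x)-\theta(y))e_j+(\Phi_j(x)-\Phi_j(y))\nabla\theta(x),$$

and similarly in $y$. The operator thus changes by $O(\|\theta\|_\infty+\|\nabla\theta\|_\infty)$, uniformly in $d$. It remains bounded below by $1/3$ on a closed subspace $U$ of codimension $d(d+1)/2$.

Its kernel contains the space (10), which has that dimension. The kernel is therefore exactly (10) and is complementary to $U$. Every $v$ orthogonal to the kernel is the orthogonal projection of some $u\in U$. Hence $\|\mathcal Av\|=\|\mathcal Au\|\ge\|v\|/3$. Finally, $L=O(\sqrt d)$.

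**(b)** For $\alpha\in\{0,1\}^d$ with $\alpha_1=1$ and $\alpha_2=0$, take $j=2$ and $\theta_\alpha=c_0d^{-1/2}\sin(2\pi\alpha\cdot x)$. Part (a) applies for a small universal $c_0$. The generator is $v_\alpha=e_1-(\partial_1\theta_\alpha)e_2$.

The $2^{d-2}$ fields $v_\alpha-e_1$ are orthogonal, with common norm $\rho=\sqrt2\pi c_0d^{-1/2}$. Suppose a linear space is within $\rho/2$ of every $v_\alpha$. After adjoining $e_1$, it captures at least $3/4$ of the squared norm of each of these fields. Taking the trace of its projector gives dimension at least $\frac34\cdot2^{d-2}$.

**(c)** Let $v\in\mathfrak g$ and put $u=(\partial\Phi)v$. Then $u$ preserves distances on the paraboloid to first order. Generic $d+2$ points of the paraboloid form a simplex, on which $u$ agrees with a rigid field of $\mathbb R^{d+1}$. The distance equations to these vertices force agreement almost everywhere. The rigid field is therefore tangent to the paraboloid.

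Write it as $\dot x=Bx+\beta z+w$ and $\dot z=-\beta\cdot x+w_0$. With $A=\operatorname{diag}(1,\dots,d)$, tangency means

$$-\beta\cdot x+w_0=2x^TA\big(Bx+\beta\,x^TAx+w\big).$$

The cubic, constant, and linear terms give $\beta=0$, $w_0=0$, and $w=0$. The quadratic terms give $(i-j)B_{ij}=0$. Hence $\mathfrak g=0$.

Rigid fields of $\mathbb R^{d+1}$ form a space of dimension $\binom{d+2}2$, and tangency at a point is one linear condition. Some nonzero rigid field is thus tangent at any $\binom{d+2}2-1\ge d+1$ given points. Its zero set is empty or an affine space of dimension at most $d-1$. So it cannot vanish at all of these points when they are generic. Its values give a nonzero solution of (7).

**(d)** We localize along orbits, as in Mather (1968). Let $v$ be a unit element of a finite-dimensional kernel. For every $J$, Rokhlin's lemma gives a set $F$ such that $F,TF,\dots,T^{J-1}F$ are disjoint and cover measure at least $1-1/J$.

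Choose an orthogonal sequence of $\pm1$-valued functions $\phi_r$ on $F$. Extend them constantly along the columns of this tower, and by zero elsewhere. The residual of $\phi_rv$ is

$$(\phi_r-\phi_r\circ T)\,(v\circ T).$$

It is supported on a set of measure at most $2/J$. As $J\to\infty$, its norm tends to zero and $\|\phi_rv\|\to1$, uniformly in $r$. For fixed $J$, the fields $\phi_rv$ converge weakly to zero, so their projections onto the kernel tend to zero. There is therefore no gap. □

# B Additional Operator Details

## B.1 Joint Distributions

Let $\mathcal X$ be open, let $q$ have a positive continuous density, and let $\mu$ have a positive $C^1$ density with bounded score. Take $D=d+1$ and $a_i=(s_i^T,1)$. For $w\in\mathbb R^d$ and $\alpha\in\mathbb R$,

$$\mathbb E(s_i\cdot w+\alpha)^2=w^T\operatorname{Cov}(s_i)w+(\mathbb Es_i\cdot w+\alpha)^2,$$

where $s_i$ is evaluated at $X^{i\to x}$. Hence $M$ is uniformly positive definite if one of these covariances is, uniformly in $x$.

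In that case, Theorem 3.1 implies that every bounded sequence with residuals tending to zero has a convergent subsequence. This property passes to the closed subspace of pairs $(v,\nabla\cdot v)$. So the distributional operator has a finite-dimensional kernel and a gap on all fields with $v,\nabla\cdot v\in L^2(q)$. Theorem 3.2 recovers the kernel in which the last component is unconstrained. This finite-dimensional space contains every distributional symmetry, but may be larger.

## B.2 Second-Order Differential Systems

Consider a smooth system $u''=F(t,u,u')$ with $u\in\mathbb R^p$. Fix two points of a solution that are not conjugate, meaning that no nonzero solution of the linearized equation vanishes at both times. Take small closed balls $\Omega_1,\Omega_2$ about them in $(t,u)$-space.

By the implicit function theorem, any $z_1\in\Omega_1$ and $z_2\in\Omega_2$ are joined by a unique nearby solution. Its slope at either endpoint sweeps out a set with nonempty interior as the other endpoint varies. Let $\pi(z_1,z_2)$ be its slope at $z_1$.

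A field $v=(\tau,\phi)$ on $\Omega_1\cup\Omega_2$ is an infinitesimal point symmetry if, along each of these solutions, $Q=\phi-\tau u'$ is the restriction of one solution of the linearized equation. Introduce a traceless matrix field $B$ on $\Omega_1$, and set

$$\mathcal A(v,B)=\partial_{z_1}\pi\,v(z_1)+\partial_{z_2}\pi\,v(z_2)-(-\pi,I)\,B(z_1)\binom1\pi.\tag{26}$$

Identify the two balls and stack the unknowns. With independent uniform endpoints, (26) has the form (2) with $m=2$ and $b=1$.

**Proposition B.1.** *The operator (26) has a gap and no nonzero idle fields. Its kernel consists exactly of the point symmetries $v$, with $B$ equal to the traceless part of $\partial v$.*

*Proof.* Let $J$ solve the linearized equation with $J(t_i)=Q(t_i)$ at the two endpoints. Differentiating the slope at the moving endpoint shows that (26) equals

$$J'(t_1)+\tau(z_1)F-(-\pi,I)\,B(z_1)\binom1\pi.\tag{27}$$

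Suppose a value $v(z_2)$ alone gives zero residual for every $z_1$. Then $J(t_1)=J'(t_1)=0$, so $Q(t_2)=0$ for an open set of slopes. Hence $v(z_2)=0$.

Suppose instead that $(v,B)(z_1)$ alone gives zero residual for every $z_2$. By (27), the initial data of $J$ depend only on $(z_1,\pi)$. Sliding $z_2$ along a solution shows that $J$ vanishes on an interval, and hence identically. Varying $\pi$ gives $v(z_1)=0$. Equation (27) then says that $(1,\pi)$ is an eigenvector of $B(z_1)$ for an open set of $\pi$. Thus $B(z_1)$ is scalar, and it vanishes because it is traceless.

The continuous matrix $M$ is therefore positive definite on a compact set. Theorem 3.1 gives the gap, and (4) shows that kernel elements are smooth.

For a kernel element, (27) again makes $J$ independent of the position of $z_2$ along the solution. So $J=Q$ on the arc in $\Omega_2$. When this arc has positive length, it determines $J$ independently of $z_1$, and hence $J=Q$ in $\Omega_1$ as well. The remaining solutions follow by continuity. Thus $v$ is a point symmetry.

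Conversely, a point symmetry has $J'=Q'=(-\pi,I)(\partial v)\binom1\pi-\tau F$ at $t_1$. So (27) vanishes when $B$ is the traceless part of $\partial v$. No other $B$ is possible, since the difference would be idle. □

Theorem 3.2 therefore recovers all of these point symmetries from a surrogate for $\pi$ whose values and first derivatives are accurate in mean square.
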